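# Exact Error Exponents for Manifold Identification by Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging tends to place its iterates on the low-dimensional manifold that carries the structure of the solution. Lee and Wright bounded the probability that the $t$-th iterate misses this manifold by $O(t^{-1/4})$, for most $t$. This paper finds the exact logarithmic asymptotics of that probability for each problem instance. With prox weight $\gamma t^\alpha$, for any $0<\alpha<1$, it equals $\exp(-(2\gamma V^*+o(1))t^\alpha)$, where $V^*$ is the least relative entropy needed to steer the solution to the boundary of a face of the regularizer. The result covers polyhedral regularizers, the group lasso and the nuclear norm, provided that the gradient noise at the solution is nonsingular along that face. For norm regularizers, we also show that the averaged gradient concentrates at the faster rate $e^{-\Omega(t)}$. In the $\ell_1$ case, these results give an exact exponent for every subset of the true support, while all other supports have exponentially small probability.

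## 1. Introduction

Online methods for regularized learning are judged partly by the structure of their iterates, such as the sparsity pattern or the rank. The regularized dual averaging (RDA) method of Xiao (2010), which builds on Nesterov (2009), does well in this respect. Lee & Wright (2011, Theorem 3) explained why. Under partial smoothness, nondegeneracy and local quadratic growth, the iterate $w_t$ lies on the optimal manifold $\mathcal M$ with probability $1-O(t^{-1/4})$, for $t$ in a set of density one. Their journal paper (Lee & Wright, 2012) also treats strongly convex regularizers. As Dai et al. (2023, Remark 6) observe, the resulting failure bounds are not summable.

Later work obtained permanent identification by changing the method. Duchi & Ruan (2021) proved almost sure identification of active constraints for a reweighted variant of dual averaging. Huang & Lee (2022) and Qiu et al. (2023) gave almost sure results for a momentum variant and a normal map method. Dai et al. (2023) proved high-probability support identification for a variance-reduced method with a strongly convex loss. These results do not determine how likely a miss actually is.

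Questions of that kind belong to large deviation theory (Freidlin & Wentzell, 1998), which has been applied to stochastic approximation by Dupuis & Kushner (1989), Azizian et al. (2024) and Hult et al. (2025), among others. RDA does not fit this theory directly. Its state moves on two time scales, its proximal parameter diverges, and the manifold may be curved.

In this paper we prove that
$$\lim_{t\to\infty}t^{-\alpha}\log\mathbb P(w_t\notin\mathcal M)=\lim_{t\to\infty}t^{-\alpha}\log\mathbb P(w_j\notin\mathcal M\text{ for some }j\ge t)=-2\gamma V^*.$$
The algorithm studied by Lee and Wright is the case $\alpha=1/2$. The constant $V^*>0$ is the value of a control problem on the face of the regularizer exposed by the optimal gradient. It does not involve the nondegeneracy margin, the curvature of $\mathcal M$, or the noise orthogonal to the face. The main step is a change of variables that turns RDA into a recursion on the span of this face, outside an event that is negligible at the scale $t^\alpha$.

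The exact formula needs two conditions beyond those of Lee and Wright. One follows from nondegeneracy for the standard regularizers, and the other concerns a single covariance matrix. We also show that, for norm regularizers, the averaged gradient errs with probability only $e^{-\Omega(t)}$. This gives a guarantee for the safeguard in Lee and Wright's RDA$^+$ algorithm.

### 1.1. Notations

The Euclidean norm is $\|\cdot\|$. For a closed convex set $K$, we write $\operatorname{ri}K$, $\operatorname{rbd}K$ and $\operatorname{proj}_K$ for its relative interior, relative boundary and projection. The convex conjugate of $\Psi$ is $\Psi^*$, relative entropy is $\mathrm{KL}$, and $\inf\emptyset=\infty$. The letter $C$ denotes constants that may change from line to line but depend on neither the iteration count nor the samples.

## 2. Regularized Stochastic Online Learning

Let $\xi_1,\xi_2,\dots$ be independent samples from a distribution $P$ on $\Xi$, and let $w^*$ solve
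$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E\,F(w;\xi).$$
The following standing assumptions are taken from Lee & Wright (2011).

- **Convexity:** $\Psi$ is closed, proper and convex, has closed domain, and attains its minimum. Each $F(\cdot;\xi)$ is convex and differentiable on a neighborhood of $\operatorname{dom}\Psi$.
- **Gradients:** On that neighborhood, $\nabla F(\cdot;\xi)$ is $L$-Lipschitz and bounded in norm by $G$, and $\mathbb E\nabla F(w;\xi)=\nabla f(w)$.
- **Strong Local Minimizer:** For some $c,\bar r>0$, we have $\Delta(w):=\phi(w)-\phi(w^*)\ge c\|w-w^*\|^2$ whenever $\|w-w^*\|\le\bar r$.

With $r=\|w-w^*\|$, convexity gives $\Delta(w)\ge c\min\{r^2,\bar rr\}$. Hence, on $\operatorname{dom}\Psi$,
$$r^2\le C(1+r)\Delta(w),\qquad \|\nabla f(w)-\nabla f(w^*)\|^2\le C\min\{1,\Delta(w)\}.\tag{1}$$

### 2.1. Regularized Dual Averaging Algorithm

Fix $\gamma>0$, $\alpha\in(0,1)$ and $w_1\in\arg\min\Psi$. Put $g_j=\nabla F(w_j;\xi_j)$ and $\bar g_t=t^{-1}\sum_{j\le t}g_j$. The iterate $w_{t+1}$ is the minimizer of
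$$\Phi_t(w):=t\langle\bar g_t,w\rangle+t\Psi(w)+\gamma t^\alpha\|w-w_1\|^2.$$
We use the abbreviations
$$\beta_t=2\gamma t^\alpha,\qquad \tau_t=t/\beta_t,\qquad \kappa=\min\{\alpha,1-\alpha\},$$
$$r_t=\|w_t-w^*\|,\quad \Delta_t=\Delta(w_t),\quad e_t=g_t-\nabla f(w_t),\quad d_t=\nabla f(w^*)-\bar g_t.$$
The optimality condition for $w_{t+1}$ is
$$u_t:=-\bar g_t-(w_{t+1}-w_1)/\tau_t\in\partial\Psi(w_{t+1}).\tag{2}$$
Since $0\in\partial\Psi(w_1)$, monotonicity gives $\|w_{t+1}-w_1\|\le G\tau_t$. Thus $r_t\le Ct^{1-\alpha}$ for every realization.

### 2.2. Tail Bounds for RDA Algorithm

Set $\Phi_0=0$ and $E_k(z)=\Phi_k(z)-\Phi_k(w_{k+1})$, so that $E_k(z)\ge\gamma k^\alpha\|z-w_{k+1}\|^2$. The first lemma is a one-step form of the regret analysis of Nesterov (2009) and Xiao (2010).

**Lemma 1.** *For $z\in\operatorname{dom}\Psi$ and $j\ge1$,*
$$E_j(z)-E_{j-1}(z)\le\Delta(z)-\Delta_{j+1}+\langle e_j,z-w_j\rangle+C(1+\|z-w_1\|^2)j^{-\kappa}.$$

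*Proof.* Let $\delta=\|w_{j+1}-w_j\|$. The left side equals
$$(\Phi_j-\Phi_{j-1})(z)-(\Phi_j-\Phi_{j-1})(w_{j+1})-E_{j-1}(w_{j+1}),$$
which is at most
$$\langle g_j,z-w_{j+1}\rangle+\Psi(z)-\Psi(w_{j+1})+\gamma j^{\alpha-1}\|z-w_1\|^2-\tfrac12\gamma j^\alpha\delta^2.$$
The last term comes from $E_{j-1}$ when $j\ge2$, and from $\Phi_1(w_2)$ when $j=1$. Since $f$ is convex and $G$-Lipschitz,
$$\langle g_j,z-w_{j+1}\rangle\le f(z)-f(w_{j+1})+\langle e_j,z-w_j\rangle+2G\delta.$$
Maximizing over $\delta$ proves the claim. □

The next lemma identifies events that can be ignored at the scale $\beta_t$. Let $H_t$ be the event that $\|d_k\|\le k^{-\kappa^2/3}$ for all $k\in[t/2,t]$.

**Lemma 2.** *For any $B,\epsilon>0$ there are $S,c'>0$ such that, for all large $t$:*

1. $\mathbb P(H_t^c)\le e^{-B\beta_t}$;
2. $\mathbb P(r_j>\epsilon\text{ for all }j\in[t-S\beta_t,t])\le e^{-B\beta_t}$;
3. $\mathbb P(r_t>\epsilon)\le e^{-c'\beta_t}$.

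*Proof.* See Appendix. □

Under partial smoothness and nondegeneracy, $w\in\mathcal M$ once $\|w-w^*\|$ and $\operatorname{dist}(0,\partial\phi(w))$ are below a fixed threshold (Lee & Wright, 2011, Theorem 2). So (2) and Lemma 2 give $\mathbb P(w_t\notin\mathcal M)\le e^{-\Omega(t^\alpha)}$ with no further hypothesis. Our subject is the true exponent, which such a local argument cannot supply.

### 2.3. Manifold and Assumptions

Define
$$v^*=-\nabla f(w^*),\qquad K=\partial\Psi^*(v^*)=\{w:v^*\in\partial\Psi(w)\},\qquad T=\operatorname{span}(K-w^*),$$
and let $\Pi$ be the orthogonal projector onto $T$. We call $K$ the *optimal face*. It is closed and convex, it contains $w^*$, and $\Psi$ is affine on it. For the rest of Section 2 we assume the following.

- **Mirror Structure:** We have $w^*\in\operatorname{ri}K$, and there is a $\mathcal C^1$ manifold $\mathcal M^*$ about $v^*$, with normal space $T$ at $v^*$, such that:
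  - (M1) For each $z\in K$, $\operatorname{dist}(z,\partial\Psi^*(v))\to0$ as $v\to v^*$ in $\mathcal M^*$.
  - (M2) For each $z\in\operatorname{ri}K$, if $v\in\partial\Psi(w)$ and $(w,v)$ is close enough to $(z,v^*)$, then $w\in\mathcal M$.
  - (M3) For all $v$ close enough to $v^*$, if $v\in\partial\Psi(w)$ for some $w\in\mathcal M$, then $v\in\mathcal M^*$.
- **Nonsingular Noise:** The covariance $\Sigma$ of $\Pi\nabla F(w^*;\xi)$ is positive definite on $T$.

The idea of pairing primal and dual manifolds, and the examples below, come from the mirror-stratifiable functions of Fadili et al. (2018).

**Lemma 3.** *Suppose that $w^*$ is nondegenerate, that is, $v^*\in\operatorname{ri}\partial\Psi(w^*)$. Then the mirror structure is present in each of these cases:*

1. *$\Psi$ is polyhedral and $\mathcal M=\{w:\partial\Psi(w)=\partial\Psi(w^*)\}$. For the $\ell_1$ norm, this is the set of points with the sign pattern of $w^*$.*
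2. *$\Psi(w)=\lambda\sum_J\|w_J\|$ over a partition of the coordinates, and $\mathcal M$ is the set of points with the same nonzero groups as $w^*$.*
3. *$\Psi$ is $\lambda$ times the nuclear norm, and $\mathcal M$ is the set of matrices with the rank of $w^*$.*

*Proof.* (1) For small $x$, we have $\Psi(w^*+x)=\Psi(w^*)+\sup_{v\in\partial\Psi(w^*)}\langle v,x\rangle$. By nondegeneracy, $K$ coincides near $w^*$ with $w^*+(\partial\Psi(w^*)-v^*)^\perp$. So $w^*\in\operatorname{ri}K$, and $\mathcal M^*:=\operatorname{ri}\partial\Psi(w^*)$ has normal space $T$. The same argument applies at every point of $\mathcal M$. Conversely, $\partial\Psi$ is constant on $\operatorname{ri}K$ because $\Psi$ is affine on $K$. Hence $\mathcal M=\operatorname{ri}K$, and (M1) and (M3) follow. Since $\Psi^*$ is polyhedral, $\partial\Psi^*(v)\subset K$ for $v$ near $v^*$, which gives (M2).

(2) For $v\in\operatorname{dom}\Psi^*$, the set $\partial\Psi^*(v)$ is a product whose factors are $\mathbb R_+v_J$ if $\|v_J\|=\lambda$ and $\{0\}$ if $\|v_J\|<\lambda$. Nondegeneracy says that $\|v_J^*\|=\lambda$ exactly on the nonzero groups of $w^*$. Define $\mathcal M^*$ by these equalities and the remaining strict inequalities. All the conditions follow from the product formula.

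(3) Let $q=\operatorname{rank}w^*$. By nondegeneracy, $v^*$ has $q$ singular values equal to $\lambda$, and the others are smaller. For $v$ near $v^*$, choose smoothly an orthonormal basis $U(v)$ of the leading $q$-dimensional eigenspace of $v^\top v$. Define $\mathcal M^*$ by $U(v)^\top v^\top vU(v)=\lambda^2I$. With $U=U(v^*)$, the derivative of this equation at $v^*$ is
$$X\mapsto (v^*U)^\top XU+U^\top X^\top(v^*U).$$
It maps onto the symmetric matrices, so $\mathcal M^*$ is a manifold with normal space $\{v^*UYU^\top:Y=Y^\top\}$. On $\mathcal M^*$ we have $\partial\Psi^*(v)=\{vU(v)YU(v)^\top:Y\succeq0\}$. Thus the normal space is $T$, $\operatorname{ri}K$ consists of the rank-$q$ points of $K$, and (M1) holds. Finally, if $v\in\partial\Psi(w)$ is near $v^*$, then $\operatorname{rank}w$ is at most the multiplicity of the singular value $\lambda$ in $v$, which is at most $q$. This gives (M3) and, by lower semicontinuity of rank, (M2). □

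### 2.4. Quasi-potential

For $x\in T$, set
$$\pi(x)=\operatorname{proj}_K(w^*+x),\qquad b(x;\xi)=\Pi\big(\nabla f(w^*)-\nabla F(\pi(x);\xi)\big).$$
The field $b$ is $L$-Lipschitz in $x$ and bounded by $2G$.

**Definition 1.** *A* control *is a family $(Q_s)_{0\le s\le S}$ of probability measures on $\Xi$ that is piecewise constant, with finitely many pieces. It steers points of $T$ by*
$$\dot x(s)=\int b(x(s);\xi)\,Q_s(d\xi),\tag{3}$$
*and its* cost *is $\int_0^S\mathrm{KL}(Q_s\|P)\,ds$. The* quasi-potential *$V(x)$ is the infimum of the costs of controls, of any duration, that steer $0$ to $x$. We put*
$$V^*=\inf\{V(x):w^*+x\in\operatorname{rbd}K\}.$$

This is the Freidlin–Wentzell quasi-potential, written with a relative entropy cost as in Dupuis & Ellis (1997). A path can be stopped when it first meets the boundary, so only paths with $w^*+x(s)\in K$ matter for $V^*$. By Gronwall's inequality, the flow map of a control is a bijection of $T$, and both it and its inverse are $e^{LS}$-Lipschitz.

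**Lemma 4.** *The quasi-potential has the following properties:*

1. $\omega(\rho):=\sup_{\|x\|\le\rho}V(x)\to0$ *as* $\rho\to0$;
2. $V^*=\inf\{V(x):w^*+x\notin K\}$;
3. $V^*\ge 2G^{-2}\inf_{\operatorname{rbd}K}\Delta>0$.

*Proof.* (1) For small $p\in T$, let $Q^p$ have density $1+\langle\Sigma^{-1}p,b(0;\xi)\rangle$ with respect to $P$. Then $\int b(0;\xi)\,dQ^p=p$, and $\mathrm{KL}(Q^p\|P)\le\langle p,\Sigma^{-1}p\rangle$ by the $\chi^2$ bound. Run this control from $0$ for time $S=1/(2L)$. The endpoint $X(p)$ is continuous in $p$, and $\|\dot x-p\|\le L\|x\|$ gives $\|X(p)-Sp\|\le S\|p\|/2$.

For a small target $x$, the map $p\mapsto p-(X(p)-x)/S$ therefore sends the ball of radius $2\|x\|/S$ into itself. Brouwer's theorem yields $p$ in this ball with $X(p)=x$. Hence $V(x)\le C\|x\|^2$.

(2) A path that leaves $K$ crosses its relative boundary. Conversely, suppose a control steers $0$ to the boundary. Its flow map is a homeomorphism, so it steers points arbitrarily near $0$ to the exterior. By part 1, these points can be reached from $0$ at arbitrarily small cost.

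(3) Along a path in $K$, let $q=-\int b(x;\xi)\,dP$. This is the gradient of $\Delta$ along $K$ at $w^*+x$. Pinsker's inequality gives
$$\mathrm{KL}(Q_s\|P)\ge\frac{\|\dot x+q\|^2}{2G^2}\ge\frac{2\langle\dot x,q\rangle}{G^2}=\frac2{G^2}\frac{d}{ds}\Delta(w^*+x).$$
Integration proves the bound. It is positive by the growth of $\Delta$, since $w^*\in\operatorname{ri}K$. □

### 2.5. Manifold Identification

Near $v^*$, the dual manifold is a graph $\{v^*+a+\chi(a):a\in T^\perp\}$, where $\chi:T^\perp\to T$ is $\mathcal C^1$, $\chi(0)=0$ and $D\chi(0)=0$. We measure the displacement of $-\bar g_k$ from this graph and magnify it by $\tau_k$:
$$a_k=(I-\Pi)d_k,\qquad x_k=\Pi(w_1-w^*)+\tau_k\big(\Pi d_k-\chi(a_k)\big)\in T.\tag{4}$$
Subtracting $\chi(a_k)$ removes the effect of curvature from the dynamics.

**Lemma 5.** *Consider any sequence of indices $k\to\infty$, each with its own realization of the samples, along which $d_k\to0$.*

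1. *If $x_k\to x$, then $w_{k+1}\to\pi(x)$.*
2. *If $x_{k-1}$ is bounded, then $\beta_k(x_k-x_{k-1})-b(x_{k-1};\xi_k)\to0$.*
3. *If $w_{k+1}\to w^*$, then $x_k\to0$.*
4. *Suppose $x_k\to x$. If $w^*+x\in\operatorname{ri}K$, then eventually $w_{k+1}\in\mathcal M$. If $w^*+x\notin K$, then eventually $w_{k+1}\notin\mathcal M$.*

*Proof.* Put $v_k=v^*+a_k+\chi(a_k)$, which tends to $v^*$ in $\mathcal M^*$. Put also $n_0=(I-\Pi)(w_1-w^*)$ and $y_k=w^*+n_0+x_k$. By (2) and (4),
$$\tau_k(u_k-v_k)=y_k-w_{k+1}.\tag{5}$$
For any $z\in K$, (M1) supplies $z_k\in\partial\Psi^*(v_k)$ with $z_k\to z$. Monotonicity of $\partial\Psi$ and (5) give
$$\langle y_k-w_{k+1},\,w_{k+1}-z_k\rangle\ge0.\tag{6}$$

(1) By (6), $\|w_{k+1}-z_k\|\le\|y_k-z_k\|$, so $w_{k+1}$ is bounded. Since $\tau_k\to\infty$, (5) shows that $u_k\to v^*$. Every limit point $w$ of $w_{k+1}$ thus lies in $K$. By (6), it satisfies $\langle w^*+n_0+x-w,w-z\rangle\ge0$ for all $z\in K$. As $n_0\perp T$, this means $w=\pi(x)$.

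(2) We have $\beta_kx_k=\beta_k\Pi(w_1-w^*)+\Pi(kd_k)-k\chi(a_k)$. Taking differences,
$$\begin{aligned}\beta_k(x_k-x_{k-1})={}&\Pi(\nabla f(w^*)-g_k)+(\beta_k-\beta_{k-1})\big(\Pi(w_1-w^*)-x_{k-1}\big)\\&-k\big(\chi(a_k)-\chi(a_{k-1})\big)-\chi(a_{k-1}).\end{aligned}$$
Now $k\|d_k-d_{k-1}\|\le2G$, $D\chi(0)=0$ and $\beta_k-\beta_{k-1}\to0$, so the last three terms tend to zero. By part 1, $w_k-\pi(x_{k-1})\to0$. Hence the first term is $b(x_{k-1};\xi_k)+o(1)$.

(3) Otherwise, along a subsequence, $\|x_k\|$ is bounded away from zero and $x_k/\|x_k\|\to\hat x\in T$. Choose $\epsilon>0$ with $z=w^*+\epsilon\hat x\in K$. Divide (6) by $\|x_k\|$ and pass to the limit, using $n_0\perp\hat x$. The result is $-\epsilon\ge0$, a contradiction.

(4) The first claim follows from (M2), since $(w_{k+1},u_k)\to(w^*+x,v^*)$. For the second, suppose $w_{k+1}\in\mathcal M$ along a subsequence. By (M3), $u_k\in\mathcal M^*$ eventually. Both $u_k$ and $v_k$ then lie on the graph, so $\|\Pi(u_k-v_k)\|\le o(1)\|u_k-v_k\|$. By (5), $\Pi(y_k-w_{k+1})\to0$. This says that $w^*+x=\pi(x)\in K$. □

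Because the realizations in Lemma 5 are arbitrary, its conclusions hold uniformly on $H_t$ as $t\to\infty$.

**Definition 2.** *Events $\mathcal A_t$* correspond *to an open set $A\subset T$ if the following holds along every sequence of indices and realizations with $t\to\infty$, $d_t\to0$ and $x_t\to x$. If $x\in A$, then $\mathcal A_t$ eventually occurs. If $x\notin\operatorname{cl}A$, then it eventually fails.*

**Theorem 1.** *If the events $\mathcal A_t$ correspond to $A$, then*
$$\lim_{t\to\infty}\beta_t^{-1}\log\mathbb P(\mathcal A_t)=-\inf_AV.$$

*Proof.* We compare the recursion with (3) on blocks of samples, and then count the possible blocks.

*Blocks.* Fix $S>0$ and an integer $J\ge S$, and put $h=S/J$ and $R=1+3GS$. Partition $\Xi$ into finitely many measurable cells so that $\|b(x;\xi)-b(x;\xi')\|\le h$ whenever $\|x\|\le R$ and $\xi,\xi'$ share a cell. Such a partition is obtained by rounding the values of $b$ on a finite net. Discard the null cells, and let $p=(p_1,\dots,p_N)$ be the probabilities of the others.

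Let $m=\lfloor h\beta_t\rfloor$ and $s_i=t-(J-i)m$ for $0\le i\le J$. Block $i$ consists of the samples with indices in $(s_{i-1},s_i]$, and $\nu^i$ is its vector of cell frequencies. The blocks are independent. By the method of types (Cover & Thomas, 2006, Section 11.1), $\nu^i$ takes at most $(m+1)^N$ values, and each possible value $\nu$ satisfies
$$(m+1)^{-N}e^{-m\mathrm{KL}(\nu\|p)}\le\mathbb P(\nu^i=\nu)\le e^{-m\mathrm{KL}(\nu\|p)}.\tag{7}$$

*Tracking.* Work on $H_t$ with $t$ large. We have $\beta_k/\beta_t\to1$ uniformly for $k\in[s_0,t]$. Suppose $\|x_k\|\le1$ for one such $k$. By Lemma 5(2) and induction, every later step up to time $t$ has length at most $3G/\beta_t$, and the sequence stays in the ball of radius $R$.

Now suppose $\|x_{s_i}\|\le1$. For each $l>i$, let $Q^l\ll P$ have cell masses within $\ell_1$ distance $h$ of $\nu^l$. Summing Lemma 5(2) over block $l$ gives
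$$x_{s_l}=x_{s_{l-1}}+h\int b(x_{s_{l-1}};\xi)\,dQ^l+O(h^2)+o(1),$$
where the implied constant depends only on $G$ and $L$. The solution of (3) over time $h$ has the same expansion. The discrete Gronwall inequality then yields the following statement, with $C_S$ independent of $J$.

(T) *For large $t$, the control that applies $Q^{i+1},\dots,Q^J$, each for time $h$, steers $x_{s_i}$ to within $C_Sh$ of $x_t$.*

*Upper bound.* Fix $B>0$ and $\rho\in(0,1/3)$ with $\omega(3\rho)<\infty$. By Lemma 2(1,2) and Lemma 5(3), we can choose $S$ so that, outside an event of probability $2e^{-B\beta_t}$, the event $H_t$ holds and $\|x_k\|\le\rho$ for some $k\in[t-S\beta_t/2,t]$. Choose $J$ so large that
$$3Gh\le\rho,\qquad e^{LS}(C_S+1)h\le\rho.$$
Then $\|x_{s_i}\|\le2\rho$ at the first block endpoint $s_i\ge k$.

Suppose that $\mathcal A_t$ also occurs. Since $\|x_t\|\le R$, Definition 2 and compactness give $\operatorname{dist}(x_t,A)<h$ for large $t$. Let $Q^l$ have cell masses $\nu^l$ and agree with $P$ conditionally on each cell, so that $\mathrm{KL}(Q^l\|P)=\mathrm{KL}(\nu^l\|p)$. By (T) and the Lipschitz bound on the inverse flow, the resulting control steers some point of norm at most $3\rho$ into $A$. Therefore
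$$h\sum_{l=1}^J\mathrm{KL}(\nu^l\|p)\ge\inf_AV-\omega(3\rho).$$
By (7), this event has probability at most
$$(m+1)^{NJ}\exp\Big(-\frac mh\big(\inf_AV-\omega(3\rho)\big)\Big).$$
It is impossible if $\inf_AV=\infty$. Since $m/(h\beta_t)\to1$,
$$\limsup_{t\to\infty}\beta_t^{-1}\log\mathbb P(\mathcal A_t)\le-\min\{B,\ \inf_AV-\omega(3\rho)\}.$$
Let $B\to\infty$ and $\rho\to0$.

*Lower bound.* Assume $\inf_AV<\infty$ and fix $\eta>0$. Take a control of duration $S>0$ and cost less than $\inf_AV+\eta$ that steers $0$ into $A$. Moving its switching times to multiples of $h=S/J$ changes its cost and its flow map by $O(h)$. We may therefore choose $J$ large, $\rho\in(0,1)$ small, and a compact set $A'\subset A$ with two properties:

- The modified control $Q^1,\dots,Q^J$ costs less than $\inf_AV+\eta$.
- From every starting point of norm at most $\rho$, the closed $C_Sh$-ball around its endpoint lies in $A'$.

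For each $l$, choose a possible value of $\nu^l$ that converges to the cell masses of $Q^l$ as $t\to\infty$. Let $\mathcal B_t$ be the event that all blocks take these values. Passing to cells does not increase relative entropy, so (7) gives
$$\mathbb P(\mathcal B_t)\ge\exp\big(-\beta_t(\inf_AV+2\eta)\big)$$
for large $t$.

By Lemma 5(3), there is $\epsilon>0$ such that $H_t$ and $r_{s_0+1}\le\epsilon$ imply $\|x_{s_0}\|\le\rho$ for large $t$. The event $\{r_{s_0+1}\le\epsilon\}$ depends only on $\xi_1,\dots,\xi_{s_0}$, so it is independent of $\mathcal B_t$. Its probability tends to one by Lemma 2(3). When it occurs together with $\mathcal B_t$ and $H_t$, statement (T) gives $x_t\in A'$, and so $\mathcal A_t$ occurs if $t$ is large. Thus
$$\mathbb P(\mathcal A_t)\ge\tfrac12\exp\big(-\beta_t(\inf_AV+2\eta)\big)-\mathbb P(H_t^c).$$
The last term is negligible by Lemma 2(1). Let $\eta\to0$. □

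We can now give the main result.

**Theorem 2.** *Under the standing assumptions, mirror structure and nonsingular noise, the RDA iterates satisfy, for every $\gamma>0$ and $\alpha\in(0,1)$,*
$$\lim_{t\to\infty}\frac{\log\mathbb P(w_t\notin\mathcal M)}{t^\alpha}=\lim_{t\to\infty}\frac{\log\mathbb P(w_j\notin\mathcal M\text{ for some }j\ge t)}{t^\alpha}=-2\gamma V^*.$$
*The constant $V^*\in(0,\infty]$ does not depend on $\alpha$, $\gamma$ or $w_1$, and it is at least $2G^{-2}\inf_{\operatorname{rbd}K}\Delta$.*

*Proof.* By Lemma 5(4), the events $\{w_{t+1}\notin\mathcal M\}$ correspond to $A=\{x\in T:w^*+x\notin K\}$. Theorem 1 and Lemma 4 give the first limit and the bound on $V^*$. The second probability lies between $\mathbb P(w_t\notin\mathcal M)$ and $\sum_{j\ge t}\mathbb P(w_j\notin\mathcal M)$. It has the same exponent, because $\sum_{j\ge t}e^{-\theta j^\alpha}=e^{-(\theta+o(1))t^\alpha}$ for every $\theta>0$. □

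The control problem can have much smaller dimension than $\mathcal M$. For a rank-$q$ solution of a nuclear norm problem, $\dim T=q(q+1)/2$, whatever the size of the matrices.

## 3. Identification from the Dual Average

The misses constructed above are caused by a run of $O(t^\alpha)$ atypical samples. Such a run moves the iterate a fixed distance but hardly changes $\bar g_t$. We now show that the dual average is in fact reliable at a faster rate.

### 3.1. Norm Regularizers

The next theorem uses only the standing assumptions. Its proof must deal with iterates as large as $t^{1-\alpha}$, which we do by flattening the quadratic part of $E_k$.

**Theorem 3.** *Let $\Psi$ be a norm. For each $\delta>0$ there is $c_\delta>0$ such that $\mathbb P(\|d_t\|>\delta)\le e^{-c_\delta t}$ for all large $t$.*

*Proof.* Here $w_1=0$, the vectors $u_k$ are bounded, and $\Psi(w_{k+1})=\langle u_k,w_{k+1}\rangle$. By (2),
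$$E_k(w^*)=Y_k+Z_k,\qquad Y_k=\gamma k^\alpha r_{k+1}^2,\qquad Z_k=k\Psi(w^*)-\langle ku_k,w^*\rangle\ge0.$$
Put $p_k=\beta_kw_{k+1}$. By homogeneity, $u_k\in\partial\Psi(p_k)$. Also, (2) gives
$$(p_k-p_{k-1})+k(u_k-u_{k-1})=-g_k-u_{k-1}.$$
The two terms on the left have nonnegative inner product, so each is bounded by a constant. It follows that $|Z_k-Z_{k-1}|\le C_1$ for some $C_1\ge1$, and that $\|w_{k+1}-w_k\|\le Ck^{-\alpha}$. Since $\phi$ is Lipschitz, Lemma 1 becomes
$$E_k(w^*)-E_{k-1}(w^*)\le-\Delta_k+\langle e_k,w^*-w_k\rangle+Ck^{-\kappa}.\tag{8}$$

Fix $R\ge\bar r$ with $c\bar rR\ge2C_1$. Let $\bar y=\gamma t^\alpha R^2$, and define a concave function $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min\{1,\sqrt{\bar y/y}\}$. For $2\le k\le t$, put
$$W_k=Z_k+\psi(Y_k),\qquad \theta_k=\psi'(Y_{k-1})=\min\Big\{1,\Big(\frac t{k-1}\Big)^{\alpha/2}\frac R{r_k}\Big\}.$$
If $\theta_k<1$, then $r_k\ge\theta_kr_k\ge R$, and so $\theta_k\Delta_k\ge2C_1$. Concavity and (8) therefore give
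$$\begin{aligned}W_k-W_{k-1}&\le\theta_k\big(E_k(w^*)-E_{k-1}(w^*)\big)+(1-\theta_k)C_1\\&\le-\tfrac12\theta_k\Delta_k+\theta_k\langle e_k,w^*-w_k\rangle+Ck^{-\kappa}.\end{aligned}\tag{9}$$

Fix $\eta\in(0,1)$ and let $s=\lceil\eta t\rceil$. Below, $C$ does not depend on $\eta$. Since $\psi(y)\le2\sqrt{\bar yy}$ and $Y_s\le Cs^{2-\alpha}$, we have $W_s\le C\eta^{1/2}t$ for large $t$. For $k>s$, the martingale differences in (9) are bounded by $2GR\eta^{-1/2}$. By Azuma's inequality, their sum over $s<k\le t$ is at most $\eta t$, except with probability exponentially small in $t$.

Outside that event, summing (9) and using $W_t\ge0$ gives
$$\sum_{k=s+1}^t\min\{1,\Delta_k\}\le\sum_{k=s+1}^t\theta_k\Delta_k\le C\eta^{1/2}t.$$
By (1) and the Cauchy–Schwarz inequality,
$$\|d_t\|\le C\eta^{1/4}+t^{-1}\Big\|\sum_{k\le t}e_k\Big\|.$$
Choose $\eta$ with $C\eta^{1/4}\le\delta/2$, and apply Azuma's inequality to each coordinate of the last sum. □

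### 3.2. Specification for $\ell_1$-regularization

Let $\Psi=\lambda\|\cdot\|_1$, and let $w^*$ be nondegenerate, with support $I$ and signs $\sigma_i$. Then $K$ is the closed orthant of $T=\mathbb R^I$ that contains $w^*$. Before its local phase, RDA$^+$ enlarges the current support to
$$\hat I_t=\{i:|[\bar g_t]_i|>\vartheta\lambda\}.$$
We take $\vartheta\in(0,1)$.

**Corollary 1.**

1. *If the noise is nonsingular, then for every $I'\subset I$,*
$$\lim_{t\to\infty}t^{-\alpha}\log\mathbb P(\operatorname{supp}w_t=I')=-2\gamma\inf_{A(I')}V.$$
*Here $A(I')$ is the set of $x\in T$ for which $\sigma_i(w_i^*+x_i)$ is positive on $I'$ and negative on $I\setminus I'$.*
2. *There is $c'>0$ such that, for large $t$, the following hold for all $k\ge t$ with probability at least $1-e^{-c't}$. Every nonzero entry of $w_{k+1}$ lies in $I$ and has the correct sign, and $\hat I_k\supset I$. Moreover, $\hat I_k=I$ if $\vartheta\lambda>|v_i^*|$ for all $i\notin I$.*

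*Proof.* We have $v_i^*=\lambda\sigma_i$ on $I$ and $|v_i^*|<\lambda$ elsewhere. The iterate $w_{t+1}$ is $\tau_t$ times the soft-thresholding of $-\bar g_t=v^*+d_t$ at level $\lambda$. Part 2 follows from Theorem 3 with small $\delta$ and a union bound.

For part 1, we may take $\chi=0$, so that $w^*+x_t=\tau_t\Pi d_t$. When $d_t$ is small, $w_{t+1}$ vanishes off $I$ and
$$[w_{t+1}]_i=\sigma_i\max\{\sigma_i[w^*+x_t]_i,0\},\qquad i\in I.$$
The events $\{\operatorname{supp}w_{t+1}=I'\}$ thus correspond to $A(I')$, and Theorem 1 applies. □

When $V^*<\infty$, a late miss therefore consists only of dropped features, with conditional probability tending to one. The safeguard restores these features except with probability $e^{-\Omega(t)}$.

## 4. Examples

**Logistic Regression:** Let $\xi=(a,y)$, with bounded features $a$ and labels $y=\pm1$. Take $F(w;\xi)=\log(1+e^{-y\langle a,w\rangle})$ and $\Psi=\lambda\|\cdot\|_1$. Suppose that $w^*\ne0$ is a nondegenerate strong local minimizer, that $\mathbb E[a_Ia_I^\top]\succ0$, and that $\mathbb P(y=1\mid a)\in[p_0,1-p_0]$ for some $p_0>0$. Conditioning on $a$ gives $\Sigma\succeq p_0(1-p_0)\mathbb E[a_Ia_I^\top]$, so Theorem 2 applies.

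Consider the control that replaces the labels by fair coin flips. Its expected loss is minimized at $0$, so $w=w^*+x$ satisfies $\langle w,\dot w\rangle\le-\lambda\|w\|_1$ while it remains in $K$. The boundary is thus reached by time $\|w^*\|/\lambda$. Together with Lemma 4, this gives
$$0<\frac2{G^2}\inf_{\operatorname{rbd}K}\Delta\le V^*\le\frac{\|w^*\|}{2\lambda}\log\frac1{4p_0(1-p_0)}.$$
So the exponent is finite and positive for every problem in this class.

**One Variable:** Take $n=1$, $a=1$ and $p=\mathbb P(y=1)\in(\frac12+\lambda,1)$. Put $m(w)=\lambda+1/(1+e^{-w})$, so that $m(w^*)=p$. A control with label probability $q$ produces the velocity $q-m(w)$. Minimizing the cost per unit distance, and approximating by piecewise constant controls, gives
$$V^*=\int_0^{w^*}\ \inf_{0\le q<m(w)}\frac{q\log\frac qp+(1-q)\log\frac{1-q}{1-p}}{m(w)-q}\,dw.$$
If every label is $-1$, the iterates converge to a negative point, by Lemma 2(3) applied to that deterministic problem. Hence $\mathbb P(w_{t+1}<0)\ge(1-p)^t$ for large $t$. The linear order of the exponent in Theorem 3 and Corollary 1(2) is therefore best possible.

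## 5. Conclusion

We have determined the exponent of the probability that RDA misses the optimal manifold. One constant, defined by a control problem on the optimal face, governs all prox weights $\gamma t^\alpha$ with $0<\alpha<1$. For norm regularizers, the dual average is reliable at rate $e^{-\Omega(t)}$. We have not found the exact constant at this second scale, nor the exponent for partly smooth regularizers that lack the mirror structure.

## Appendix: Proof of Lemma 2

We borrow two ideas from the analysis of stochastic gradient descent: using an earlier iterate as the comparison point (Shamir & Zhang, 2013), and bounding a martingale's variance by the quantity being estimated (Harvey et al., 2019). Let $t$ be large and let $\log t\le\ell\le B\beta_t$. Constants may depend on $B$ but not on $\ell$.

**Concentration:** With probability at least $1-e^{-\ell}$, the following hold for all $1\le s\le k\le t$ and $z\in\{w^*,w_s\}$:
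$$\sum_{j=s}^k\langle e_j,z-w_j\rangle\le C\Big[\ell\Big(1+\sum_{j=s}^k\|z-w_j\|^2\Big)\Big]^{1/2},\qquad\Big\|\sum_{j\le k}e_j\Big\|\le C\sqrt{\ell t}.\tag{10}$$
To prove the first bound, denote its left side by $M$ and the sum of squares by $\Gamma$, so that $\Gamma\le Ct^3$. For fixed $\theta>0$, Hoeffding's lemma, applied conditionally at each step, gives $\mathbb E\exp(\theta M-\theta^2G^2\Gamma/2)\le1$. Hence
$$M\le\theta G^2\Gamma/2+6\ell/\theta$$
except with probability $e^{-6\ell}$. Take a union bound over $s,k,z$ and the values $\theta=\sqrt{\ell/2^i}$ with $1\le2^i\le1+Ct^3$. There are at most $t^4$ choices. Then use the $i$ with $2^i\le1+\Gamma<2^{i+1}$. The second bound follows from Azuma's inequality in each coordinate and a union bound.

The rest of the proof is deterministic and assumes (10).

**Total Suboptimality:** Let
$$X=1+\max_{0\le k<t}\Big[\gamma k^\alpha r_{k+1}^2+\sum_{j\le k+1}\Delta_j\Big].$$
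For $j\le t$, the bounds $r_j^2\le CXj^{-\alpha}$ and $r_j\le Cj^{1-\alpha}$ imply $r_j^{2-\alpha}\le CX^{1-\alpha}$. By (1), $\sum_{j\le t}r_j^2\le CX^{2-1/(2-\alpha)}$. Summing Lemma 1 with $z=w^*$ and using (10), we find
$$X\le Ct^{1-\kappa}+C\ell^{1/2}X^{1-1/(4-2\alpha)}.$$
Since $\alpha(2-\alpha)=1-(1-\alpha)^2\le1-\kappa^2$, it follows that
$$\sum_{j\le t}\Delta_j\le X\le C(t^{1-\kappa}+\ell^{2-\alpha})\le Ct^{1-\kappa^2}.\tag{11}$$
By (1), (10) and the Cauchy–Schwarz inequality, $\|d_k\|\le Ct^{-\kappa^2/2}$ for $k\in[t/2,t]$. Taking $\ell=B\beta_t$ proves part 1.

**Restarting:** Call $s\in[t/2,t]$ a *record* if $\Delta_s\le1$ and $\Delta_s\le\Delta_j$ for all $j\in[s,t]$. For a record $s$, (1) gives $r_s^2\le C\Delta_s\le C$. Put
$$A=\sum_{j=s+1}^t(\Delta_j-\Delta_s),\qquad R=\max_{s\le j\le t}\|w_j-w_s\|,$$
$$Y=A+t^\alpha R^2,\qquad Z=\ell+Y+(t-s)\Delta_s.$$
Sum Lemma 1 with $z=w_s$ from $j=s$ to any $k<t$. Here $E_{s-1}(w_s)=0$, and every term $\Delta_j-\Delta_s$ is nonnegative. With (10), this yields
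$$Y\le C(t-s)t^{-\kappa}+C\sqrt{\ell(1+\Gamma)},\qquad\Gamma=\sum_{j=s+1}^t\|w_j-w_s\|^2.$$
By (1), $\Gamma\le C(1+R)(A+(t-s)\Delta_s)$. Since $\ell\le Ct^\alpha$, we also have $1+R\le C(Z/\ell)^{1/2}$. Thus $\sqrt{\ell(1+\Gamma)}\le C\ell^{1/4}Z^{3/4}$, and Young's inequality gives
$$Y\le C\Big[(t-s)t^{-\kappa}+\ell+\ell^{1/4}\big((t-s)\Delta_s\big)^{3/4}\Big].\tag{12}$$

**Shrinking the Window:** For integers $1\le m\le t/2$, let
$$\mu(m)=\min\Big\{1,\min_{t-m\le j\le t}\Delta_j\Big\},$$
which is nonincreasing in $m$. Suppose $2m\le t/2$ and $\mu(2m)<\mu(m)$. An index $s$ attaining $\mu(2m)$ is then a record with $s<t-m$, and $A\ge m(\mu(m)-\mu(2m))$. By (12),
$$\mu(m)-\mu(2m)\le C\Big[t^{-\kappa}+\ell/m+(\ell/m)^{1/4}\mu(2m)^{3/4}\Big].$$
This also holds when $\mu(2m)=\mu(m)$.

Add these inequalities for $m,2m,4m,\dots$, until the window length exceeds $t/4$. At that length, $\mu\le Ct^{-\kappa^2}$ by (11). Monotonicity of $\mu$ and summation of the geometric series give
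$$\mu(m)\le C\Big[t^{-\kappa^2}+t^{-\kappa}\log t+\ell/m+(\ell/m)^{1/4}\mu(m)^{3/4}\Big].$$
By Young's inequality,
$$\mu(m)\le C(t^{-\kappa^2}+\ell/m).\tag{13}$$
Take $\ell=B\beta_t$ and $m=\lfloor S\beta_t\rfloor$. For large $S$ and then large $t$, the right side is below $\min\{1,c\epsilon^2,c\bar r\epsilon\}$. This proves part 2.

Finally, take $m=\lfloor t^\alpha\rfloor$ and $\ell=c'\beta_t$ with $c'$ small. By (13), $\mu(m)<1$ for large $t$, so this value is attained at a record $s$. Then (12) and (13) give
$$r_t^2\le2R^2+2r_s^2\le C(c'+t^{-\kappa^2}).$$
For small enough $c'$, this proves part 3. □
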